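# THE RATE THRESHOLD OF URJAS'EV'S STEP SIZE RULE IN FIXED DIMENSION: SPIRALS AND RAVINES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

We study Urjas'ev's adaptive step size rule, with base $a$ and damping $\delta$, for convex functions that grow at least like $B\|x-x^*\|^2$ on a convex compact subset of $R^n$. For twice continuously differentiable functions and exact gradients bounded by $C_2$, Urjas'ev proved that the squared error is $O(1/s)$ when $(\delta+C_2^2)\ln a<2B$.

We determine how far this condition can be relaxed. With exact subgradients, either smoothness or the term $C_2^2$ can be dropped, but not both. In dimension $n\ge3$, the best factor by which $2B$ can be multiplied is $1+e^{-\Theta(n)}$, and it is at most $1.01$ already for $n=3$. We also find the asymptotics of the step size in ravines with linear walls. In a symmetric ravine with a quadratic bottom, it is governed by the Thue–Morse sequence for all but countably many initial offsets.

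## INTRODUCTION

S.P. Urjas'ev [1] controls the step size of the stochastic quasi-gradient method through the inner product of the new quasi-gradient and the last displacement. For twice continuously differentiable functions he obtains two quantitative results. The step sizes behave like $1/(s\delta\ln a)$ [1, Lemma 4], and with exact gradients the squared error is $O(1/s)$ under the condition quoted above [1, Theorem 3].

When step sizes are of order $1/s$, a constant factor in the analysis becomes an exponent in the rate. For the function $B\|x\|^2$ the rate $O(1/s)$ holds as soon as $\delta\ln a<4B$. The condition of [1] therefore seems to lose twice, through the term $C_2^2$ and through a factor of two.

We show that the first loss is unavoidable for non-smooth functions. Of the second, a positive part can be recovered in every finite dimension, but this part is exponentially small in the dimension. Throughout, the minimum point is unique and the quasi-gradients are bounded and unbiased. The lower estimates use a small initial step size and a minimum point on the boundary of a non-polyhedral set.

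Our notation is as follows:

- $\Pi_X$ is the Euclidean projection on $X$;
- $E_s$ is the conditional expectation given $x^0,\xi^0,\dots,\xi^{s-1}$;
- $\Delta x^{s+1}=x^{s+1}-x^s$, $\ \tau_s=\rho_0+\dots+\rho_{s-1}$, and $\lambda=\ln a$;
- "a.s." stands for "almost surely", and constants in $O(\cdot)$ may depend on the trajectory.

## 1. THE ALGORITHM, THE RESULTS AND EARLIER WORK

### 1.1. The Algorithm

Let $X\subset R^n$ be convex and compact. Let $f$ be convex on a neighborhood of $X$, and hence Lipschitz on $X$. Given $a>1$, $\delta>0$, $x^0\in X$ and $0<\rho_0\le\bar\rho$, the algorithm of [1] is

$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\qquad \rho_{s+1}=\min\big(\bar\rho,\ \rho_s a^{-\langle\xi^{s+1},\Delta x^{s+1}\rangle-\delta\rho_s}\big).\tag{1}$$

We assume that

$$g^s:=E_s\xi^s\in\partial f(x^s),\qquad \|\xi^s\|\le C_2,\tag{2}$$

and that, for some $x^*\in X$ and $B>0$,

$$f(x)\ge f(x^*)+B\|x-x^*\|^2\qquad(x\in X).\tag{3}$$

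We normalize $x^*=0$ and $f(x^*)=0$, and put $\zeta^s=\xi^s-g^s$. The subgradients are called *exact* if $\zeta^s=0$ for all $s$. The function is called *smooth* if $\nabla f$ is Lipschitz on $X$. Define

$$D=\delta\ln a\ \text{ for smooth } f,\qquad D=(\delta+C_2^2)\ln a\ \text{ otherwise}.$$

### 1.2. The Results

Let $\theta_n$ be the supremum of all $\theta$ such that $D<2B\theta$ implies $\|x^s-x^*\|^2=O(1/s)$ for every problem in $R^n$ with exact subgradients. Theorems 1 and 3 give, with absolute constants $c,C>0$,

$$\tfrac19e^{-9n}\ \le\ \theta_n-1\ \le\ \min(0.01,\ Ce^{-cn})\qquad(n\ge3).\tag{4}$$

Theorem 1 also covers noisy quasi-gradients, for which it gives every exponent below one. Theorem 2 shows how Lemma 4 of [1] changes in a non-smooth ravine. We use it in Theorem 3 to prove that the term $C_2^2$ is necessary.

**EXAMPLE** *A linear function on the convex hull of a spiral.* Minimize the third coordinate over the closed convex hull of the curve

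$$(e^{-t}\cos\sigma t,\ e^{-t}\sin\sigma t,\ e^{-2t}),\qquad t\ge t_0,\quad \sigma^2=0.982 .$$

With small step sizes, iterates that start on the curve never leave it. They wind around the minimum point, and this costs almost half of the exponent.

### 1.3. Earlier Work

Step size control by consecutive inner products goes back to H. Kesten [2]. Rule (1) was studied by F. Mirzoakhmedov and S.P. Urjas'ev [3], and a version with averaged directions by A. Ruszczyński and W. Syski [4]. The idea is now known as hypergradient descent [5]. Its recent analyses [6], [7] concern other update rules.

Thresholds for prescribed step sizes of order $1/s$ originate with K.L. Chung [8]. Under (3), the estimates of A. Nedić and D.P. Bertsekas [9] and of I. Necoara, Yu. Nesterov and F. Glineur [10] contract the squared distance by about $1-2B\rho_s$ per step. This corresponds to $\theta=1$. I know of no earlier estimate that gains from the dimension as in (4). Our proof uses a packing argument of R.A. Rankin's type [11], through the trace inequality of L.R. Welch [12].

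A. Daniilidis, O. Ley and S. Sabourau [13] constructed a convex function with spiralling gradient orbits. Spirals and their orthogonal sums serve as worst cases for momentum methods on strongly convex functions in the work of S. Pokutta and B. Stellato [14] and of D. Pasechnyuk-Vilensky and M. Takáč [15]. We use curves of the same form. The additional task here is to use the right order of the number of frequencies.

S. Bettin, G. Molteni and C. Sanna [16] discovered the Thue–Morse pattern in greedy signed harmonic sums, that is, in the subgradient method for $|w|$ with prescribed steps $1/s$. Theorem 2(b) carries their block-doubling idea over to step sizes that depend on the signs.

## 2. UPPER ESTIMATES OF THE RATE OF CONVERGENCE

### 2.1. Asymptotics of the Step Sizes

The first lemma uses the potential $\rho_sa^{f(x^s)}$ of [1], but does not require $\delta$ to be large compared with the noise.

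**LEMMA 1** *Under (1) and (2), the following hold a.s.*

*(i) $\rho_s=O(1/s)$, $\ \rho_{s+1}-\rho_s=O(s^{-2})$, and $\liminf s\rho_s\ge1/(\lambda(\delta+C_2^2))$.*

*(ii) If the series $\sum_s(\langle\xi^{s+1},\Delta x^{s+1}\rangle-\varkappa\rho_s)$ converges for a constant $\varkappa\ge0$, then*

$$s\rho_s\to\frac1{\lambda(\delta+\varkappa)},\qquad \tau_s=\frac{\ln s}{\lambda(\delta+\varkappa)}+O(1).\tag{5}$$

*This is the case with $\varkappa=0$ when $f$ is smooth and $f(x^s)$ converges.*

**PROOF** Put $m_{s+1}=\langle\zeta^{s+1},\Delta x^{s+1}\rangle$ and $V_s=\ln\rho_s+\lambda f(x^s)$. By convexity,

$$V_{s+1}\le V_s-\lambda m_{s+1}-\lambda\delta\rho_s.\tag{6}$$

Under $E_{s+1}$ the values $V_s$ and $\rho_s$ are known, and $m_{s+1}$ is centered and lies in an interval of length $2C_2^2\rho_s$. Choose $p\in(0,1]$ with $p\lambda C_2^4\bar\rho\le\delta$. Hoeffding's lemma gives

$$E_{s+1}e^{pV_{s+1}}\le e^{pV_s-p\lambda\delta\rho_s/2}\le e^{pV_s}-c_1\rho_s^{1+p}$$

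with a constant $c_1>0$. Hence $\sum E\rho_s^2<\infty$, and $\sum m_s$ converges a.s.

By (6) there is then a finite random $Z$ such that $\rho_j\le Z\rho_ie^{-\lambda\delta(\tau_j-\tau_i)}$ for all $i<j$. Summing over $i$, we get

$$j\rho_j\le Z\int_0^{\tau_j}e^{-\lambda\delta(\tau_j-t)}dt\le\frac Z{\lambda\delta}.$$

Thus the cap $\bar\rho$ is eventually inactive, and

$$\frac1{\rho_{s+1}}-\frac1{\rho_s}=\lambda\Big(\delta+\frac{\langle\xi^{s+1},\Delta x^{s+1}\rangle}{\rho_s}\Big)+O(\rho_s).\tag{7}$$

The quotient in parentheses is at most $C_2^2$ in absolute value. This proves (i).

For (ii), put $d=\lambda(\delta+\varkappa)$. The assumption means that $\rho_se^{d\tau_s}$ tends to some $A\in(0,\infty)$. Then $e^{d\tau_{s+1}}-e^{d\tau_s}\to dA$, so $e^{d\tau_s}\sim dAs$, which gives (5). For smooth $f$ we have

$$\langle\xi^{s+1},\Delta x^{s+1}\rangle=f(x^{s+1})-f(x^s)+m_{s+1}+O(\rho_s^2),$$

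and the last assertion follows. ∎

### 2.2. The Rate in Dimension $n$

Put $\kappa_n=1+e^{-9n}/9$.

**THEOREM 1** *Let (1)–(3) hold and let $0<\gamma<2B\kappa_n/D$. Then*

$$\|x^s-x^*\|^2=O(s^{-\gamma})\quad a.s.$$

*in each of the following cases:*

*(a) $f$ is smooth and the gradients are exact;*

*(b) the subgradients are exact and $\gamma\le1$;*

*(c) $\gamma<1$.*

**PROOF** A trajectory that is almost as slow as the classical estimate allows must keep turning to directions almost orthogonal or obtuse to the earlier ones. The following lemma shows that in $R^n$ this cannot go on for long.

**LEMMA 2** *Let $T=9n$. There is $\eta\in(0,1]$, depending only on $n$, with the following property. Let $v_0,\dots,v_N\in R^n$ with $\|v_0\|\le1$. For $1\le k\le N$, let $0<h_k\le\eta$ and $\phi_k\ge\|v_k\|^2$. Put $t_j=h_1+\dots+h_j$ and assume $T\le t_N\le T+\eta$. Suppose that for all $0\le i<j\le N$*

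$$\|v_j\|^2+2\sum_{k=i+1}^jh_k\phi_k\le\|v_i\|^2+\eta,\tag{8}$$

$$2\sum_{k=i+1}^jh_k(\phi_k-\phi_j)\le\|v_i-v_j\|^2+\eta.\tag{9}$$

*Then $\|v_N\|\le e^{-\kappa_nt_N}$.*

**PROOF** Suppose there are counterexamples with $\eta\to0$. Below, $o(1)$ refers to this limit and is uniform in the indices. Put $r_k=\|v_k\|^2$ and $\epsilon=2(\kappa_n-1)T=2ne^{-9n}$. Then $r_N\ge(1-\epsilon)e^{-2T}-o(1)$.

For $i<j$ write $u=t_j-t_i$. By (8), $\phi_k\ge r_k\ge r_j-\eta$ for $k\le j$, and therefore $(1+2u)r_j\le r_i+o(1)$. Apply this on $M$ consecutive parts of $[t_i,t_j]$ of length $u/M+o(1)$, and let $M\to\infty$ after $\eta\to0$. We obtain $r_j\le e^{-2u}r_i+o(1)$. Used for the pairs $(0,k)$ and $(k,N)$, this gives

$$(1-\epsilon)e^{-2t_k}-o(1)\le r_k\le e^{-2t_k}+o(1).\tag{10}$$

In particular,

$$2\sum_{k=i+1}^jh_k\phi_k\ge(1-\epsilon)(e^{-2t_i}-e^{-2t_j})-o(1).$$

Insert this in (9), expand the square, and use (10) and $r_j\le\phi_j$. The result is

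$$2\langle v_i,v_j\rangle\le2(1+u)\phi_j+\epsilon e^{-2t_i}+o(1).$$

Thus the numbers $G_{ij}=e^{t_i+t_j}\langle v_i,v_j\rangle$ satisfy, for $i<j$,

$$G_{ij}\le(1+u)e^{-u}\,e^{2t_j}\phi_j+\tfrac12\epsilon e^{u}+o(1).\tag{11}$$

By (8) and (10), $\sum_{k>i}h_k\phi_k\le\frac12e^{-2t_i}+o(1)$. Summation by parts then gives

$$\sum_jh_je^{2t_j}\phi_j\le T+\tfrac12+o(1).$$

Since $\int_0^\infty(1+u)e^{-u}du=2$ and the diagonal terms contribute $o(1)$, it follows from (11) that

$$\sum_{i,j=1}^Nh_ih_j\max(G_{ij},0)\le4T+2+\epsilon e^T+o(1)=38n+2+o(1).$$

Now $\sum h_ih_jG_{ij}=\|\sum h_ke^{t_k}v_k\|^2\ge0$, and $|G_{ij}|\le1+o(1)$ by (10). Hence

$$\sum h_ih_jG_{ij}^2\le\sum h_ih_j|G_{ij}|+o(1)\le76n+4+o(1)\le80n+o(1).$$

The left side equals $\operatorname{tr}Q^2$ for the $n\times n$ matrix $Q=\sum h_ke^{2t_k}v_kv_k^{\top}$. By (10),

$$\operatorname{tr}Q^2\ge\frac{(\operatorname{tr}Q)^2}n\ge81(1-\epsilon)^2n-o(1).$$

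As $\epsilon<10^{-3}$, the last two estimates contradict each other. The lemma is proved.

We return to the theorem. In cases (a), (b), (c) put, respectively,

$$e_p=0,\qquad e_p=Ap^{-1/2},\qquad e_p=p^{-1/2}\ln^3p,$$

where $A$ is large, and let $R_p=\max(\|x^p\|,e_p)$. We claim that a.s., for all large $p$, all $j>i\ge p$ and all $z\in X$ with $\|z\|\le2R_p$,

$$\|x^j-z\|^2\le\|x^i-z\|^2+2\sum_{k=i+1}^j\rho_{k-1}\big(f(z)-f(x^k)\big)+\eta R_p^2.\tag{12}$$

Note that (12) with $z=0$ and $i=p$ gives $\|x^j\|\le2R_p$.

In case (a), let $L$ be the Lipschitz constant of $\nabla f$. The projection inequality and the descent lemma give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\rho_k\big(f(z)-f(x^{k+1})\big)-(1-L\rho_k)\|\Delta x^{k+1}\|^2,$$

and (12) follows because $\rho_k\to0$.

In the other cases we use convexity, the Lipschitz property of $f$ and Lemma 1(i). Uniformly in $z\in X$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\rho_k\big(f(z)-f(x^{k+1})\big)+2\rho_{k-1}\langle\zeta^k,z-x^k\rangle+O(k^{-2}).$$

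The remainders sum to $O(1/p)$. This proves (12) in case (b) if $A$ is large enough.

In case (c), put $\hat\rho_k=\min(\rho_{k-1},k^{-1}\ln k)$. For fixed $p$ consider the martingales

$$M_j=\sum_{k=p}^{j-1}\hat\rho_k\zeta^k,\qquad M'_j=\sum_{k=p}^{j-1}\hat\rho_k\langle\zeta^k,x^k/R_p\rangle\,\mathbf 1\{\|x^k\|\le2R_p\}.$$

Their increments are bounded by $4C_2k^{-1}\ln k$. By the maximal Azuma inequality, applied to each coordinate, the probability that $\sup_j(\|M_j\|+|M'_j|)$ exceeds $p^{-1/2}\ln^2p$ is $O(e^{-c_2\ln^2p})$ with $c_2>0$. By the Borel–Cantelli lemma, this supremum is a.s. at most $R_p/\ln p$ for all large $p$. Also $\hat\rho_k=\rho_{k-1}$ for all large $k$.

Consequently, as long as $\|x^k\|\le2R_p$ for $p\le k<j$, the total error is $O(1/p+R_p^2/\ln p)$, which is at most $\eta R_p^2$ for large $p$. This in turn gives $\|x^j\|\le2R_p$. Induction on $j$ proves (12).

If $R_p=0$ for some large $p$, the trajectory stays at $x^*$. Otherwise let $q=q(p)$ be the first index with $B(\tau_q-\tau_p)\ge T$, and set

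$$v_k=\frac{x^{p+k}}{R_p},\qquad h_k=B\rho_{p+k-1},\qquad \phi_k=\frac{f(x^{p+k})}{BR_p^2}.$$

The choices $z=0$ and $z=x^j$ in (12) give (8) and (9). By Lemma 2,

$$\|x^q\|\le R_p\,e^{-\kappa_nB(\tau_q-\tau_p)}.$$

Suppose $\liminf s\rho_s\ge1/D$. Then for large $p$ we have $\kappa_nB(\tau_q-\tau_p)\ge\frac\gamma2\ln(q/p)$. Hence $q/p$ is bounded, and

$$q^{\gamma/2}R_q\le\max\big(p^{\gamma/2}R_p,\ q^{\gamma/2}e_q\big).$$

In each case $s^{\gamma/2}e_s$ is bounded. So $p^{\gamma/2}R_p$ is bounded along the sequence $p,q(p),q(q(p)),\dots$, and the inequality $\|x^j\|\le2R_p$ covers the indices in between.

By Lemma 1(i), this argument applies to every $f$ with $(\delta+C_2^2)\ln a$ in place of $D$. In particular $x^s\to x^*$ a.s. For smooth $f$, Lemma 1(ii) then allows $D=\delta\ln a$. ∎

## 3. STEP SIZES IN A RAVINE

Let $x=(y,w)$, $X=Y\times[-H,H]$ and

$$f(y,w)=f_0(y)+\max(\alpha w,-\beta w),\qquad\alpha\ge\beta>0,\quad H\ge\alpha\bar\rho.\tag{13}$$

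Here $f_0$ is smooth and convex and satisfies (3) on the convex compact set $Y$. The subgradients are exact. Their last component $\chi_s$ equals $\alpha$ for $w^s\ge0$ and $-\beta$ for $w^s<0$.

One might expect the symmetric ravine to reduce the step size the most. In fact the effect drops by a factor of three exactly at $\alpha=\beta$.

**THEOREM 2** *(a) If $\alpha>\beta$, then (5) holds with $\varkappa=\beta^2$ for every initial point.*

*(b) Let $\alpha=\beta$, $Y=[-1,1]$ and $f_0(y)=\mu y^2$, where $0<2\mu\bar\rho<1$. Fix $\rho_0$ and $y^0\ne0$. Then for all but countably many $w^0$,*

$$s\rho_s\to\frac1{(\delta+\alpha^2/3)\ln a},\qquad \frac{\ln|y^s|^2}{\ln s}\to-\frac{4\mu}{(\delta+\alpha^2/3)\ln a},$$

*and $\min_{i\le s}|w^i|=O(s^{-k})$ for every $k$.*

**PROOF** The function (13) satisfies (3) with some constant, so $x^s\to0$ by Theorem 1. The projection never acts on $w$, and so $\sum\rho_s\chi_s=w^0$. Since $\tau_s\to\infty$, both values of $\chi_s$ occur infinitely often.

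(a) If $w^{s-1}<0\le w^s$ and $s$ is large, then $w^s<\beta\rho_{s-1}<\alpha\rho_s$, so $w^{s+1}<0$. Thus eventually $(\chi_s+\beta)(\chi_{s+1}+\beta)=0$. Equivalently,

$$\chi_{s+1}\Delta w^{s+1}-\beta^2\rho_s=\beta\rho_s(\chi_s+\chi_{s+1}).$$

The right sides form a convergent series, because $\sum\rho_s\chi_s$ and $\sum|\rho_{s+1}-\rho_s|$ converge. The series $\sum\langle\nabla f_0(y^{s+1}),\Delta y^{s+1}\rangle$ converges as in Lemma 1. Hence Lemma 1(ii) applies with $\varkappa=\beta^2$.

(b) Put $\epsilon_s=\chi_s/\alpha$ and $z_s=(\rho_s,y^s)$. The sign sequence $(\epsilon_s)$ determines all $z_s$, and hence it determines $w^0=\alpha\sum\epsilon_s\rho_s$. Only countably many $w^0$ can therefore give an eventually periodic sign sequence. We exclude them.

For large $s$ we have $z_{s+1}=\Psi_0^\pm(z_s)$, where $\pm$ is the sign of $\epsilon_s\epsilon_{s+1}$ and

$$\Psi_0^\pm(r,y)=\Big(r\exp\big(-\lambda r[\delta\mp\alpha^2-4\mu^2y^2(1-2\mu r)]\big),\ y(1-2\mu r)\Big).$$

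Define recursively

$$S_0(r,y)=\alpha r,\qquad S_{k+1}=S_k-S_k\circ\Psi_k^-,\qquad\Psi_{k+1}^\pm=\Psi_k^\mp\circ\Psi_k^-.$$

Define also the Thue–Morse words $W_0=(1)$ and $W_{k+1}=(W_k,-W_k)$. By induction on $k$, if $s$ is large and the signs on $[s,s+2^k)$ form the word $\epsilon_sW_k$, then

$$w^{s+2^k}=w^s-\epsilon_sS_k(z_s),\qquad z_{s+2^k}=\Psi_k^\pm(z_s),\tag{14}$$

where $\pm$ is the sign of $\epsilon_s\epsilon_{s+2^k}$.

Each $\Psi_k^\pm$ has the form $(r,y)\mapsto(r-r^2d(r,y),\ y+ry\,b(r,y))$ with $d,b$ analytic near the origin. The value $d(0,0)$ is additive under composition. Denote it by $d_k^\pm$. Then $d_0^->0$, $d_1^+=2d_0^-$ and $d_1^-=2\lambda\delta$, so all $d_k^-$ are positive. It follows by induction that $S_k=r^{k+1}c_k(r,y)$, with $c_k$ analytic and

$$c_{k+1}(0,0)=(k+1)\,d_k^-\,c_k(0,0)>0.$$

Write $S_k(s)$ for $S_k(z_s)$. For fixed $k$ and $s\to\infty$, these numbers are positive, $S_k(s+1)/S_k(s)\to1$, and $S_{k+1}(s)/S_k(s)\to0$. Call $s$ a *$k$-time* if $|w^s|\le2S_k(s)$.

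*First claim. If $s$ is a sufficiently large $k$-time, then the signs on $[s,s+2^k)$ form $\epsilon_sW_k$, $\ |w^{s+2^k}|\le S_k(s)$, and $s+2^k$ is a $k$-time.*

The last two assertions follow from the first by (14). The first is trivial for $k=0$. At a large $(k+1)$-time we have $|w^s|<S_k(s)$. By the induction hypothesis, the first block is $\epsilon_sW_k$ and $s+2^k$ is a $k$-time. By (14) the sign at that time is $-\epsilon_s$, so the second block is $-\epsilon_sW_k$. The claim follows.

*Second claim. For every $k$ there are arbitrarily large $k$-times.*

For $k=0$, take the times just after a change of sign. Assume the claim for $k$ and put $l=2^k$. By the first claim, there is an infinite progression of $k$-times with difference $l$. Along it the signs are neither eventually constant nor eventually alternating, since otherwise the whole sign sequence would be eventually periodic. Hence it contains arbitrarily large $s$ with $-\epsilon_s=\epsilon_{s+l}=\epsilon_{s+2l}$. For such $s$,

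$$|w^{s+2l}|=|w^{s+l}|-S_k(s+l)\le S_k(s)-S_k(s+l)=S_{k+1}(s),$$

so $s+2l$ is a $(k+1)$-time.

Thus, for every $k$, the sign sequence eventually consists of blocks $\pm W_k$, and $|w^s|=O(s^{-k-1})$ at the start of each block.

Let $n_k$ be the sum of the products of neighboring letters in $W_k$. Then $n_0=0$ and $n_{k+1}=2n_k-(-1)^k$, so $n_k=((-1)^k-2^k)/3$. The junctions between blocks have density $2^{-k}$, and $k$ is arbitrary. Hence the averages of $\epsilon_s\epsilon_{s+1}$ tend to $-1/3$, the classical Thue–Morse correlation. By (7),

$$1/\rho_{s+1}-1/\rho_s=\lambda(\delta-\alpha^2\epsilon_s\epsilon_{s+1})+o(1),$$

which gives the limit of $s\rho_s$. The assertion on $y^s$ follows from $y^{s+1}=(1-2\mu\rho_s)y^s$. ∎

## 4. LOWER ESTIMATES OF THE RATE OF CONVERGENCE

**THEOREM 3** *There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and*

$$\theta>1+\min(0.01,\ Ce^{-cn}),$$

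*and let $a>1$ and $\delta,B,C_2,\bar\rho>0$ be arbitrary. Then there exist the two problems below, each with an initial point, satisfying (2) and (3) with exact subgradients. For all sufficiently small $\rho_0$, algorithm (1) obeys the stated estimate for some $c'>0$ and all $s\ge1$.*

*(a) A problem in $R^n$, with $f$ linear, for which*

$$\|x^s-x^*\|^2\ge c's^{-2B\theta/(\delta\ln a)}.$$

*(b) A problem in $R^{n+1}$, with $f$ the maximum of two linear functions, for which*

$$\|x^s-x^*\|^2\ge c's^{-2B\theta/((\delta+C_2^2)\ln a)}.$$

**PROOF** Consider sums

$$K(t)=\sum_{j=1}^mp_j\cos\omega_jt,\qquad p_j\ge0,\quad\sum p_j=1,$$

and put $\sigma^2=-K''(0)$ and $F=(1+\sigma^2)/2$. We call $K$ *admissible* if $\sigma^2<1$ and

$$K(t)+K'(t)<\cosh t-\sigma^2\sinh t\qquad\text{for all }t>0.\tag{15}$$

For $t<0$ this inequality is automatic, since $K\le1$ and $|K'(t)|\le\sigma^2|t|$. So (15) says that

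$$\psi_0(t)=e^{-t}\big(K(t)+K'(t)\big)-Fe^{-2t}$$

has a strict global maximum at $t=0$, with value $1-F>0$.

We first turn an admissible sum into a slow problem, and then construct admissible sums with few terms.

**LEMMA 3** *Let $K$ be admissible with $m$ terms, and let $B_1>B$ and $\ell>0$. There are a convex compact $X\subset R^{2m+1}$, a linear $f$ with $\|\nabla f\|=\ell$ satisfying (3), a point $x^0\in X$, and numbers $\rho_*,C_3>0$ with the following property. For any step sizes $\rho_s\in(0,\rho_*]$, the projected gradient iterates satisfy*

$$\|x^s-x^*\|\ge\exp\Big(-\frac{B_1}F\tau_s-C_3-C_3\sum_{k<s}\rho_k^2\Big).$$

**PROOF** The curve $u(t)=(\sqrt{p_j}\cos\omega_jt,\ \sqrt{p_j}\sin\omega_jt)_{j\le m}$ satisfies $\langle u(t),u(t')\rangle=K(t-t')$. Put $b=B_1/\ell$ and

$$\Gamma(t)=\big(e^{-t}u(t),\ be^{-2t}\big).$$

Let $f$ be $\ell$ times the last coordinate. Choose $t_0$ with $Bb^2e^{-2t_0}\le B_1-B$. Let $X$ be the closed convex hull of $\Gamma([t_0,\infty))$, and let $x^0=\Gamma(t_0)$. The closed convex set $\{x:B\|x\|^2\le f(x)\}$ contains this curve, so (3) holds with $x^*=0$.

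For $h>0$ define

$$F_h=\frac{e^h(K(h)-K'(h))-1}{2h},\qquad\psi_h(v)=e^{-v}\,\frac{e^hK(v+h)-K(v)}h-F_he^{-2v}.$$

Then $F_h=F+O(h)$ and $\psi_h'(0)=0$. As $h\to0$, the quotient in $\psi_h$ tends to $K+K'$ uniformly on the line, together with two derivatives. Since $\psi_0''(0)=-2F<0$, for small $h$ the function $\psi_h$ is concave on a fixed neighborhood of zero. Outside a fixed large interval it is less than $(1-F)/2$. On the remaining compact set it stays below $\psi_h(0)$ by (15). Hence there is $h_0>0$ such that, for $0<h\le h_0$, we have $F_h\ge F/2$ and $\psi_h$ attains its global maximum at zero.

Put $\rho_*=h_0F/(2B_1)$. Given $t\ge t_0$ and $0<\rho\le\rho_*$, the intermediate value theorem provides $h\in(0,h_0]$ with

$$\rho B_1=hF_h+b^2e^{-2t}(1-e^{-2h}).\tag{16}$$

Let $t'=t+h$ and $\nu=\Gamma(t)-\rho\nabla f-\Gamma(t')$. Direct substitution, using (16), gives

$$\langle\nu,\Gamma(t'+v)\rangle=he^{-2t'}\psi_h(v)\qquad\text{for all real }v.$$

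Thus $\Gamma(t')$ maximizes $\langle\nu,\cdot\rangle$ on $X$. This means that $\Pi_X(\Gamma(t)-\rho\nabla f)=\Gamma(t')$.

Therefore $x^s=\Gamma(t_s)$ for all $s$, and by (16) we have $t_{s+1}-t_s\le B_1\rho_s/F+O(\rho_s^2)$. It remains to note that $\|x^s\|\ge e^{-t_s}$. The lemma is proved.

**LEMMA 4** *(i) The function $\cos\sigma t$ with $\sigma^2=0.982$ is admissible. It has $F=0.991$.*

*(ii) There is an absolute constant $A$ such that, for every sufficiently large $S$, some admissible sum with at most $AS$ terms has $F=1-1/\sinh S$.*

**PROOF** (i) Here $\psi_0'(t)=2Fe^{-t}(e^{-t}-\cos\sigma t)$. On $[0,\pi/(2\sigma)]$ the last factor is convex, and it vanishes at zero with negative slope. So $\psi_0$ first decreases and then increases on this interval, and it is negative at the right end.

For $t\ge\pi/(2\sigma)$, the function $e^{-t}(\cos\sigma t-\sigma\sin\sigma t)$ has derivative $-2Fe^{-t}\cos\sigma t$ and is largest at $\sigma t=3\pi/2$. Its value there is less than $e^{-3\pi/2}<0.009=1-F$. Hence $\psi_0(t)<1-F$ for all $t>0$.

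(ii) We start from a kernel with a negative, slowly decaying tail:

$$K_0(t)=\int_{-\infty}^{\infty}3|\omega|e^{-\sqrt6|\omega|}e^{i\omega t}d\omega=\frac{6(6-t^2)}{(6+t^2)^2}.$$

It has $K_0(0)=1$, $K_0''(0)=-1$, and

$$K_0(t)+K_0'(t)=\frac{6\,(36-36t+2t^3-t^4)}{(6+t^2)^3}.$$

This is negative for $t\ge2$. For $0<t\le2$ it is at most $\max(0,1-t+t^2/36)$, because $2t^3-t^4\le t^2$. On that interval $e^{-t}\ge1-t+t^2/6$. Hence $J_0(t)=e^{-t}-K_0(t)-K_0'(t)$ is positive for $t>0$. Since $J_0(t)\sim t^2$ at zero and $J_0(t)\sim6t^{-2}$ at infinity, there is $c_0>0$ with

$$J_0(t)\ge c_0\min(t^2,t^{-2})\qquad(t>0).\tag{17}$$

We approximate $K_0$ in the norms

$$|K|_S=\max_{0\le l\le3}\ \sup_{|t|\le S}\,(1+t^2)|K^{(l)}(t)|.$$

Note that $|K_0|_\infty$ is finite.

First multiply the spectral density of $K_0$ by $\varphi(\omega/\Omega)$. Here $0\le\varphi\le1$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Call the resulting kernel $K_1$. The removed part of the density tends to zero in the Schwartz space as $\Omega\to\infty$. Therefore $|K_1-K_0|_\infty\to0$.

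Next, for $\Lambda\ge4$ and $S\ge1$, put

$$K_2(t)=\sum_{j\in\mathbb Z}K_1(t+j\Lambda S).$$

By Poisson's summation formula, $K_2$ is a cosine sum with non-negative coefficients and at most $\Omega\Lambda S/\pi$ terms. For $|t|\le2S$ and $j\ne0$ we have $|t+j\Lambda S|\ge|j|\Lambda S/2$. Hence $|K_2-K_1|_{2S}=O(\Lambda^{-2})$, uniformly in $S$ and in large $\Omega$.

Finally let $K(t)=K_2(\vartheta t)/K_2(0)$, where $\vartheta>0$ is chosen so that $\sigma^2=1-2/\sinh S$. As $\min(\Omega,\Lambda,S)\to\infty$, both $K_2(0)$ and $\vartheta$ tend to one. Also $|K_0(\vartheta\,\cdot)-K_0|_\infty\to0$, because the functions $(1+t^2)\,t\,K_0^{(l+1)}(t)$ are bounded for $0\le l\le3$. We can therefore fix $\Omega$ and $\Lambda$ so that

$$|K-K_0|_S<c_0/2\qquad\text{for all large }S.$$

Condition (15) asks that

$$J(t)=e^{-t}+(1-\sigma^2)\sinh t-K(t)-K'(t)$$

be positive for $t>0$. We check three ranges.

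- On $(0,1]$, the function $J-J_0$ vanishes at zero together with its derivative, and $(J-J_0)''\ge-2|K-K_0|_S$. So $J>0$ by (17).
- On $[1,S]$, we have $J\ge J_0-2|K-K_0|_S\,t^{-2}>0$.
- For $t\ge S$, we have $K+K'\le1+\sigma<2\le(1-\sigma^2)\sinh t$.

The lemma is proved, with $A=\Omega\Lambda/\pi$.

We now finish the proof of the theorem. Use Lemma 4(i), or Lemma 4(ii) with $S=(n-1)/(2A)$ when $n$ is large. For suitable absolute $c$ and $C$, this gives an admissible sum with $2m+1\le n$ and

$$1/F\le1+\min(0.01,\ Ce^{-cn})<\theta.$$

We embed $R^{2m+1}$ in $R^n$.

With exact subgradients, the estimate behind (6) shows that every uncapped step size is at most $\rho_0a^{f(x^0)}$. For small $\rho_0$ we may therefore replace $\bar\rho$ by this number without changing the trajectory. So $\bar\rho$ may be assumed as small as needed.

For (a), apply Lemma 3 with $\ell=C_2$ and $B_1=\theta FB$. By Theorem 1 and Lemma 1, $\sum\rho_s^2<\infty$ and $\tau_s=\ln s/(\lambda\delta)+O(1)$. The estimate follows.

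For (b), choose $0<\beta<\alpha<C_2$ and $B_1>B$ such that

$$\frac{B_1}{F(\delta+\beta^2)}\le\frac{\theta B}{\delta+C_2^2}.$$

Let $(f_0,Y)$ be the problem of Lemma 3 with $\ell^2=C_2^2-\alpha^2$, and form the ravine (13) with $H=\beta/B$. Its subgradients have norm at most $C_2$. Condition (3) holds because $\beta|w|\ge Bw^2$ on $[-H,H]$.

The projection acts separately on the two factors of $X$, so Lemma 3 applies to $y^s$. By Theorem 2(a), $\tau_s=\ln s/(\lambda(\delta+\beta^2))+O(1)$ for every $w^0$. This proves (b). ∎

**COROLLARY** *Estimate (4) holds. If smoothness is not assumed, the inequality $(\delta+C_2^2)\ln a\le2B$ is necessary and sufficient for the rate $O(1/s)$ to hold on all problems satisfying (2) and (3) with exact subgradients, in all dimensions and for all initial data.*

**PROOF** Sufficiency and the lower bound in (4) follow from Theorem 1 with $\gamma=1$, since $\kappa_n>1$. The upper bound in (4) follows from Theorem 3(a). If $(\delta+C_2^2)\ln a>2B$, then for large $n$ we can choose $\theta$ in Theorem 3(b) so that the exponent is less than one. ∎

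The exact value of $\theta_3$ and the sharp constant in the exponent of (4) remain undetermined.
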